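\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator*{\essinf}{ess\,inf}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\re}{Re}
\newcommand{\ui}{\mathtt{i}}
\newcommand{\uj}{\mathtt{j}}
\newcommand{\uk}{\mathtt{k}}
\newcommand{\qp}{\mathtt{p}}
\newcommand{\qq}{\mathtt{q}}
\newcommand{\qr}{\mathtt{r}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}

\title{A Short Proof of the Grenander--Szeg\H{o} Theorem for\\
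Hermitian Quaternion Toeplitz Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the quaternion Grenander--Szeg\H{o}
theorem of Lin, Ng and Pan, which describes the limiting eigenvalue
distribution of Hermitian quaternion Toeplitz matrices with a bounded or
square-integrable generating function. We show that the entries of these
matrices are the Fourier coefficients of one real-valued function, provided
that the imaginary unit in the exponential may vary with the frequency. Each
eigenvalue is then a weighted mean of this function, and the theorem follows by
computing the average variance with Parseval's identity. The proof uses no
complex block representation, no classical Szeg\H{o} theorem, and no
approximation of the matrices, the generating function or the test function.
For square-integrable generating functions, it gives explicit error bounds when
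the test function or its derivative is Lipschitz. We also recover the known
extension to integrable generating functions, with continuous test functions of
compact support.
\end{abstract}

\noindent\textbf{AMS subject classifications:} 15B05, 15B33, 15B57, 15A18.

\noindent\textbf{Key words:} Quaternion Toeplitz matrix, generating function,
Grenander--Szeg\H{o} theorem, eigenvalue distribution.

\section{Introduction}

The quaternions $\HH$ form the real algebra with basis $1,\ui,\uj,\uk$ and
multiplication rules
\[
\ui^2=\uj^2=\uk^2=\ui\uj\uk=-1 .
\]
We consider the eigenvalues, for large $n$, of the Hermitian quaternion Toeplitz
matrices
\begin{equation}\label{eq:Tn}
T_n=\begin{bmatrix}
t_0&t_{-1}&\cdots&t_{1-n}\\
t_1&t_0&\ddots&\vdots\\
\vdots&\ddots&\ddots&t_{-1}\\
t_{n-1}&\cdots&t_1&t_0
\end{bmatrix},\qquad t_s\in\HH,\quad t_{-s}=\bar t_s .
\end{equation}
Such matrices occur as covariance matrices in quaternion signal processing; see,
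e.g., \cite{LNP,Miron,TM}.

The eigenvalue distribution of complex Hermitian Toeplitz and block Toeplitz
matrices is classical; see \cite{GS,MT,Tilli,TZ}. Lin, Ng and Pan
\cite[Theorem 2.2]{LNP} obtained the quaternion version for generating functions
in $L^\infty$ and in $L^2$. They represent $T_n$ by a complex matrix of order
$2n$, permute it into block Toeplitz form with a $2\times2$ symbol, and invoke
the block Szeg\H{o} theorem of Miranda and Tilli \cite{MT}, which supplies the
asymptotic analysis. Lailoune, Loi and Serra-Capizzano \cite{LLS} extended the
result to $L^1$ and to block and multilevel matrices. They also use the complex
representation, and give a second proof by approximating classes of circulant
sequences.

The aim of this paper is to prove the theorem of \cite{LNP} directly over $\HH$,
in two steps. First, we write
\[
t_s=\frac1{2\pi}\int_{-\pi}^{\pi}g(x)\exp\bigl(\mu(x)sx\bigr)\,dx ,
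\]
where $g$ is \emph{real-valued} and $\mu(x)$ is an imaginary unit depending on
$x$. This removes the block structure. Second, we observe that the eigenvalues
of $T_n$ are weighted means of $g$. For a generating function in $L^2$, the
average of the corresponding variances is exactly
$\sum_s\min\{1,|s|/n\}\,|t_s|^2$, which tends to zero. Both parts of the theorem
follow at once. The only results quoted in this proof are the spectral theorem
for Hermitian quaternion matrices, the uniqueness of Fourier coefficients, and
Parseval's identity.

Both steps have precedents. Integral representations of positive definite
quaternion sequences are given in \cite{ACKS,Zhu}, and a frequency-dependent
axis appears in the polar form of quaternion spectral densities \cite{FLC}. Our
weights are the quaternion analogues of those behind the Berezin--Lieb
inequalities \cite{Berezin,Lieb}. Camper and Mitkovski \cite{CM} use these
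inequalities for a short proof of complex scalar Szeg\H{o} theorems, together
with the convergence of the Berezin transform and an approximation of the test
function by differences of convex functions. The variance identity makes these
last two steps unnecessary for the theorem of \cite{LNP}. In the complex case,
$n$ times the average variance is the squared Hilbert--Schmidt norm that controls
the error in the work of Laptev and Safarov \cite{LS}. Our contribution is the
reduction of the quaternion problem to one real function, and the direct proof
that results from it.

The paper is organized as follows. Section~2 contains the complete proof of the
theorem. In Section~3, we derive error bounds, eigenvalue bounds and the
extension to $L^1$. Section~4 concludes the paper.

\subsection{Preliminaries}

For $y\in\HH$, we write $\bar y$, $|y|$ and $\re y$ for its conjugate, modulus
and real part. We call $y$ \emph{pure} if $\re y=0$, and a \emph{pure unit} if
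also $|y|=1$. A pure unit $\mu$ satisfies $\mu^2=-1$, so that $\RR+\RR\mu$ is a
copy of the complex field, in which $\exp(\mu x):=\cos x+\mu\sin x$ for
$x\in\RR$.

We fix orthogonal pure units $\qp,\qq$ and put $\qr=\qp\qq$. The triple
$(\qp,\qq,\qr)$ multiplies like $(\ui,\uj,\uk)$. Every quaternion-valued function
$f$ can be written uniquely as
\[
f=\Phi_1[f]+\Phi_2[f]\,\qq ,
\]
where $\Phi_1[f]$ and $\Phi_2[f]$ take values in $\RR+\RR\qp$.

We denote by $A^*$ the conjugate transpose of $A$. All function spaces are taken
over $[-\pi,\pi]$, and we abbreviate
\[
\int h\,d\nu:=\frac1{2\pi}\int_{-\pi}^{\pi}h(x)\,dx .
\]

\begin{lemma}[see, e.g., \cite{Zhang}]\label{lem:spectral}
If $A=A^*\in\HH^{n\times n}$, then $A=UDU^*$, where $U^*U=UU^*=I_n$ and
$D=\operatorname{diag}(\lambda_1(A),\dots,\lambda_n(A))$ is real. The numbers
$\lambda_j(A)$ are the right eigenvalues of $A$, counted with multiplicity.
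\end{lemma}

A unitary factor on the left preserves the length of each column, and one on the
right preserves the length of each row. Hence
\begin{equation}\label{eq:frob}
\sum_{j=1}^n\lambda_j(A)^2=\sum_{s,\ell=1}^n|A_{s\ell}|^2 .
\end{equation}

\begin{lemma}[see, e.g., \cite{Katz}]\label{lem:fourier}
Let $h\in L^1$ be real-valued, and let $c_s=\int h(x)\exp(-\ui sx)\,d\nu$ for
$s\in\ZZ$.
\begin{description}
\item[(i)] If every $c_s$ is zero, then $h=0$ a.e.
\item[(ii)] If $h\in L^2$, then $\int h^2\,d\nu=\sum_{s\in\ZZ}|c_s|^2$.
\end{description}
\end{lemma}

\section{Eigenvalues of Quaternion Toeplitz Matrices}

\subsection{Generating Functions and a Moving Axis}

We adopt the setting of \cite{LNP}.

\begin{definition}\label{def:gen}
A quaternion-valued $f\in L^1$ is a \emph{generating function} of the Hermitian
matrices $\{T_n\}$ in \eqref{eq:Tn} if
\[
t_s=\int f(x)\exp(-\qp sx)\,d\nu\qquad\text{for all } s\in\ZZ .
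\]
In this case, we define $\hat f$ (upper sign) and $\check f$ (lower sign) by
\[
\hat f(x),\ \check f(x):=\frac12\Bigl[\Phi_1[f](x)+\Phi_1[f](-x)\pm
\sqrt{\bigl|\Phi_1[f](x)-\Phi_1[f](-x)\bigr|^2+4\bigl|\Phi_2[f](x)\bigr|^2}\,\Bigr].
\]
\end{definition}

The following lemma replaces $f$ by a real-valued function.

\begin{lemma}\label{lem:axis}
Let $f$ be a generating function of $\{T_n\}$. There exist a real-valued
$g\in L^1$ and an even measurable function $\mu$, whose values are pure units,
with the following properties.
\begin{description}
\item[(i)] For every $s\in\ZZ$,
\[
\int g(x)\exp\bigl(\mu(x)sx\bigr)\,d\nu=t_s,\qquad
\int\exp\bigl(\mu(x)sx\bigr)\,d\nu=\begin{cases}1,&s=0,\\0,&s\ne0.\end{cases}
\]
\item[(ii)] Up to a null set, $\check f\le\hat f$ are real and even, $g=\hat f$
on $(0,\pi)$, and $g=\check f$ on $(-\pi,0)$.
\item[(iii)] If $f\in L^2$, then $g\in L^2$ and
$\int g^2\,d\nu=\sum_{s\in\ZZ}|t_s|^2$.
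\end{description}
\end{lemma}

\begin{proof}
Write $f=a+b\qp$, where $a$ is the even part of $f$ and $b\qp$ is its odd part.
Since odd functions integrate to zero,
\begin{equation}\label{eq:ab}
t_s=\int a(x)\cos(sx)\,d\nu+\int b(x)\sin(sx)\,d\nu .
\end{equation}
The first integral equals $(t_s+t_{-s})/2=(t_s+\bar t_s)/2$, which is real. The
second equals $(t_s-\bar t_s)/2$, which is pure. So the imaginary components of
the even function $a$ and the real component of the odd function $b$ have only
zero Fourier coefficients. By Lemma~\ref{lem:fourier}(i), after changing $f$ on
a null set, $a$ is real and $b$ is pure. Define
\begin{equation}\label{eq:g}
g(x):=a(x)+\sgn(x)\,|b(x)|,\qquad \mu(x):=\sgn(x)\,\frac{b(x)}{|b(x)|},
\end{equation}
with $\mu(x):=\qp$ where $b(x)=0$. Then $\mu$ is even, the even part of $g$ is
$a$, and the odd part of $g$ multiplied by $\mu$ is $b$.

For \textbf{(i)}, it follows that the even part of $g(x)\exp(\mu(x)sx)$ is
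$a(x)\cos(sx)+b(x)\sin(sx)$, whose integral is $t_s$ by \eqref{eq:ab}. The even
part of $\exp(\mu(x)sx)$ is $\cos(sx)$, which gives the second formula.

For \textbf{(ii)}, write $b=b_1\qp+b_2\qq+b_3\qr$ with real odd functions $b_k$.
Then $\Phi_1[f]=a-b_1$ and $\Phi_2[f]=b_3-b_2\qp$. Substitution in
Definition~\ref{def:gen} gives $\hat f=a+|b|$ and $\check f=a-|b|$.

For \textbf{(iii)}, the even and odd parts of $g$ lie in $L^2$ and are
orthogonal, so $\int g^2\,d\nu=\int(a^2+|b|^2)\,d\nu$. By \eqref{eq:ab} and
Lemma~\ref{lem:fourier}(ii), applied to $a,b_1,b_2,b_3$, this equals
$\sum_s|t_s|^2$.
\end{proof}

\subsection{The Grenander--Szeg\H{o} Theorem}

Fix $n$. Write $T_n=UDU^*$ as in Lemma~\ref{lem:spectral}, let
$\bu_1,\dots,\bu_n$ be the columns of $U$, and abbreviate
$\lambda_j=\lambda_j(T_n)$. Define
\[
\bv(x):=\bigl[\exp(\mu(x)sx)\bigr]_{s=1}^n\in\HH^{n\times1},\qquad
w_j(x):=|\bu_j^*\bv(x)|^2\ge0 .
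\]
The next lemma says that $\lambda_j$ is the mean of $g$ under the probability
density $w_j$, and evaluates the average variance.

\begin{lemma}\label{lem:weights}
Let $f$ be a generating function of $\{T_n\}$. Then
\begin{equation}\label{eq:weights}
\sum_{j=1}^nw_j(x)=n,\qquad \int w_j\,d\nu=1,\qquad \int g\,w_j\,d\nu=\lambda_j .
\end{equation}
If $f\in L^2$, then
\begin{equation}\label{eq:variance}
\frac1n\sum_{j=1}^n\int(g-\lambda_j)^2\,w_j\,d\nu
=\delta_n:=\sum_{s\in\ZZ}\min\Bigl\{1,\frac{|s|}n\Bigr\}|t_s|^2 ,
\end{equation}
and $\delta_n\to0$ as $n\to\infty$.
\end{lemma}

\begin{proof}
First, $\sum_jw_j=\bv^*UU^*\bv=\bv^*\bv=n$. The $(s,\ell)$ entry of
$\bv(x)\bv(x)^*$ is $\exp(\mu(x)(s-\ell)x)$, so Lemma~\ref{lem:axis}(i) reads
\[
\int\bv\bv^*\,d\nu=I_n,\qquad \int g\,\bv\bv^*\,d\nu=T_n .
\]
Multiply by $\bu_j^*$ on the left and by $\bu_j$ on the right. Since $g$ is real
and $\bu_j^*\bv\bv^*\bu_j=w_j$, we obtain the other two identities in
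\eqref{eq:weights}.

Now let $f\in L^2$. Expanding the square and using \eqref{eq:weights}, then
Lemma~\ref{lem:axis}(iii) and \eqref{eq:frob}, we find that the left side of
\eqref{eq:variance} equals
\[
\int g^2\,d\nu-\frac1n\sum_{j=1}^n\lambda_j^2
=\sum_{s\in\ZZ}|t_s|^2-\frac1n\sum_{|s|<n}(n-|s|)\,|t_s|^2=\delta_n .
\]
As $\sum_s|t_s|^2<\infty$, dominated convergence gives $\delta_n\to0$.
\end{proof}

We can now prove the theorem. Put $\check a:=\essinf\check f$ and
$\hat a:=\esssup\hat f$.

\begin{theorem}[{\cite[Theorem 2.2]{LNP}}]\label{thm:main}
Let $f$ be a generating function of $\{T_n\}$. The formula
\begin{equation}\label{eq:szego}
\lim_{n\to\infty}\frac1n\sum_{j=1}^nF(\lambda_j(T_n))
=\frac1{4\pi}\int_{-\pi}^{\pi}\bigl[F(\hat f(x))+F(\check f(x))\bigr]\,dx
\end{equation}
holds in each of the following cases:
\begin{description}
\item[(i)] $f\in L^\infty$, and $F$ is continuous on $[\check a,\hat a]$;
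\item[(ii)] $f\in L^2$, and $F$ is continuous on $\RR$ with compact support.
\end{description}
\end{theorem}

\begin{proof}
Let $J$ be the compact interval $[\check a,\hat a]$ in case (i), and let $J=\RR$
in case (ii). By Lemma~\ref{lem:axis}(ii), $g$ takes its values in $J$ a.e., and
the right side of \eqref{eq:szego} equals $\int F(g)\,d\nu$. Each $\lambda_j$ is
a mean of $g$, so it also lies in $J$. By the first two identities in
\eqref{eq:weights},
\begin{equation}\label{eq:error}
E_n(F):=\int F(g)\,d\nu-\frac1n\sum_{j=1}^nF(\lambda_j)
=\frac1n\sum_{j=1}^n\int\bigl[F(g)-F(\lambda_j)\bigr]\,w_j\,d\nu .
\end{equation}
In both cases, $f\in L^2$, and $F$ is bounded and uniformly continuous on $J$.
Given $\epsilon>0$, choose $\eta>0$ such that $|F(y)-F(z)|\le\epsilon$ whenever
$y,z\in J$ and $|y-z|\le\eta$. With $C=2\eta^{-2}\sup_J|F|$, we have
\[
|F(y)-F(z)|\le\epsilon+C(y-z)^2\qquad\text{for all }y,z\in J .
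\]
Hence \eqref{eq:error} and \eqref{eq:variance} give
$|E_n(F)|\le\epsilon+C\delta_n$. Letting $n\to\infty$ and then $\epsilon\to0$
completes the proof.
\end{proof}

\begin{remark}
Noncommutativity causes no difficulty in this proof for two reasons. The function
$g$ is real, and for each $x$ all entries of $\bv(x)$ lie in the commutative
field $\RR+\RR\mu(x)$. Values of $\mu$ at different frequencies are never
multiplied together.
\end{remark}

\begin{example}
Let $t_{\pm1}=\pm\qp$, $t_{\pm2}=\pm\qq$, and $t_s=0$ otherwise. Then $a=0$ and
$b(x)=2\qp\sin x+2\qq\sin2x$. For $0<|x|<\pi$, \eqref{eq:g} gives
\[
g(x)=2\sqrt{1+4\cos^2x}\,\sin x,\qquad
\mu(x)=\frac{\qp+2\qq\cos x}{\sqrt{1+4\cos^2x}},
\]
and $\delta_n=6/n$ for $n\ge2$. No constant $\mu$ could satisfy
Lemma~\ref{lem:axis}(i) here, because $t_1$ and $t_2$ would then commute.
\end{example}

\section{Further Consequences}

The results of this section are not needed for Theorem~\ref{thm:main}.

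\subsection{Error Bounds and Eigenvalue Bounds}

We first estimate the error $E_n(F)$ defined in \eqref{eq:error}. Part (ii)
below is a quaternion counterpart of the estimate of Laptev and Safarov
\cite{LS}.

\begin{corollary}
Let $f\in L^2$ be a generating function of $\{T_n\}$, and let $F:\RR\to\RR$.
\begin{description}
\item[(i)] If $F$ is Lipschitz with constant $L$, then
$|E_n(F)|\le L\sqrt{\delta_n}$.
\item[(ii)] If $F$ is differentiable and $F'$ is Lipschitz with constant $M$,
then $|E_n(F)|\le M\delta_n/2$. Equality holds for $F(y)=y^2$ and $M=2$.
\end{description}
\end{corollary}

\begin{proof}
In both cases $F(g)$ is integrable, so \eqref{eq:error} holds. Part (i) follows
from \eqref{eq:variance} and the Cauchy--Schwarz inequality. For (ii), Taylor's
formula gives
\[
\bigl|F(g)-F(\lambda_j)-F'(\lambda_j)(g-\lambda_j)\bigr|\le\frac M2(g-\lambda_j)^2 ,
\]
and $\int(g-\lambda_j)w_j\,d\nu=0$ by \eqref{eq:weights}. Now apply
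\eqref{eq:variance}. For $F(y)=y^2$, the expression inside the modulus is exactly
$(g-\lambda_j)^2$.
\end{proof}

The weights also give the eigenvalue bounds of
\cite[Theorem 2.1(ii)--(iii)]{LNP}.

\begin{corollary}
Let $f$ be a generating function of $\{T_n\}$. Then
$\check a\le\lambda_j(T_n)\le\hat a$ for all $j$ and $n$. The first inequality is
strict if $\check f$ is not a.e.\ constant, and the second is strict if $\hat f$
is not a.e.\ constant.
\end{corollary}

\begin{proof}
The bounds hold because $\lambda_j$ is a mean of $g$. Suppose that
$\lambda_j=\check a$. Then $\int(g-\check a)w_j\,d\nu=0$, so $w_j$ vanishes a.e.\
on the symmetric set $\Omega=\{\check f>\check a\}$. Since $\mu$ is even, the
parallelogram law gives
\[
w_j(x)+w_j(-x)=2\Bigl|\sum_{s=1}^n\overline{\bu_j(s)}\cos sx\Bigr|^2
+2\Bigl|\sum_{s=1}^n\overline{\bu_j(s)}\sin sx\Bigr|^2 .
\]
This is a trigonometric polynomial with mean $2$, so it has finitely many zeros
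in $[-\pi,\pi]$. Thus $\Omega$ is a null set, and $\check f$ is a.e.\ constant.
The upper bound is treated in the same way.
\end{proof}

\subsection{Integrable Generating Functions}

If $f\notin L^2$, the variance in \eqref{eq:variance} is infinite, but
\eqref{eq:weights} remains available. We can then follow the Berezin--Lieb
argument, as in \cite{CM}, to recover the following result of \cite{LLS}.

\begin{theorem}\label{thm:L1}
Let $f\in L^1$ be a generating function of $\{T_n\}$. Then \eqref{eq:szego} holds
for every continuous function $F$ on $\RR$ with compact support.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:L1}.
\end{proof}

\section{Concluding Remarks}

We have shown that Hermitian quaternion Toeplitz matrices with an integrable
generating function can be described by one real function $g$ and a moving
imaginary unit $\mu$. For bounded or square-integrable generating functions, the
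Grenander--Szeg\H{o} theorem then reduces to the variance identity
\eqref{eq:variance}. The two branches $\hat f$ and $\check f$ in the limit are the
two halves of $g$, and $\mu$ does not appear in the limit.

Our argument treats one-level Hermitian matrices with scalar quaternion entries.
It does not cover the block and non-Hermitian results of \cite{LLS}. It would be
interesting to know whether a similar representation simplifies those results as
well.

\begin{thebibliography}{99}

\bibitem{ACKS}
D.~Alpay, F.~Colombo, D.~P.~Kimsey, and I.~Sabadini,
\emph{An extension of Herglotz's theorem to the quaternions},
J. Math. Anal. Appl., 421 (2015), pp.~754--778.

\bibitem{Berezin}
F.~A.~Berezin,
\emph{Covariant and contravariant symbols of operators},
Izv. Akad. Nauk SSSR Ser. Mat., 36 (1972), pp.~1134--1167.

\bibitem{CM}
T.~Camper and M.~Mitkovski,
\emph{A semi-classical Szeg\H{o}-type limit theorem for Toeplitz operators},
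arXiv:2411.19298.

\bibitem{FLC}
J.~Flamant, N.~Le~Bihan, and P.~Chainais,
\emph{Spectral analysis of stationary random bivariate signals},
IEEE Trans. Signal Process., 65 (2017), pp.~6135--6145.

\bibitem{GS}
U.~Grenander and G.~Szeg\H{o},
\emph{Toeplitz Forms and Their Applications},
University of California Press, Berkeley, 1958.

\bibitem{Katz}
Y.~Katznelson,
\emph{An Introduction to Harmonic Analysis}, 3rd ed.,
Cambridge University Press, Cambridge, 2004.

\bibitem{LLS}
A.~Lailoune, V.~Loi, and S.~Serra-Capizzano,
\emph{Weyl distributions, spectral properties, and circulant approximation
results for quaternion block multilevel Toeplitz matrix sequences},
arXiv:2511.22422.

\bibitem{LS}
A.~Laptev and Yu.~Safarov,
\emph{Szeg\H{o} type limit theorems},
J. Funct. Anal., 138 (1996), pp.~544--559.

\bibitem{Lieb}
E.~H.~Lieb,
\emph{The classical limit of quantum spin systems},
Comm. Math. Phys., 31 (1973), pp.~327--340.

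\bibitem{LNP}
X.-L.~Lin, M.~K.~Ng, and J.~Pan,
\emph{Hermitian quaternion Toeplitz matrices by quaternion-valued generating
functions}, arXiv:2504.15073.

\bibitem{MT}
M.~Miranda and P.~Tilli,
\emph{Asymptotic spectra of Hermitian block Toeplitz matrices and
preconditioning results},
SIAM J. Matrix Anal. Appl., 21 (2000), pp.~867--881.

\bibitem{Miron}
S.~Miron, J.~Flamant, N.~Le~Bihan, P.~Chainais, and D.~Brie,
\emph{Quaternions in signal and image processing: A comprehensive and objective
overview}, IEEE Signal Process. Mag., 40 (2023), pp.~26--40.

\bibitem{Tilli}
P.~Tilli,
\emph{A note on the spectral distribution of Toeplitz matrices},
Linear Multilinear Algebra, 45 (1998), pp.~147--159.

\bibitem{TM}
C.~C.~Took and D.~P.~Mandic,
\emph{Augmented second-order statistics of quaternion random signals},
Signal Process., 91 (2011), pp.~214--224.

\bibitem{TZ}
E.~E.~Tyrtyshnikov and N.~L.~Zamarashkin,
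\emph{Spectra of multilevel Toeplitz matrices: Advanced theory via simple matrix
relationships}, Linear Algebra Appl., 270 (1998), pp.~15--27.

\bibitem{Zhang}
F.~Zhang,
\emph{Quaternions and matrices of quaternions},
Linear Algebra Appl., 251 (1997), pp.~21--57.

\bibitem{Zhu}
Z.~Zhu,
\emph{Convex characteristics of quaternionic positive definite functions on
abelian groups}, arXiv:2202.10192.

\end{thebibliography}

\appendix
\section{Proof of Theorem~\ref{thm:L1}}\label{app:L1}

Here we need Fej\'er's theorem \cite{Katz}: for $h$ and $c_s$ as in
Lemma~\ref{lem:fourier}, the means $\sum_{|s|<n}(1-|s|/n)\,c_s\exp(\ui sx)$
converge to $h$ in $L^1$.

Define the real function
\[
g_n(x):=\frac1n\sum_{j=1}^n\lambda_jw_j(x)=\frac1n\,\bv(x)^*T_n\bv(x) .
\]
Taking real parts and using $\re(yz)=\re(zy)$, we obtain
\[
g_n(x)=\re\sum_{|s|<n}\Bigl(1-\frac{|s|}n\Bigr)t_s\exp\bigl(-\mu(x)sx\bigr)
=\re\bigl(A_n(x)-B_n(x)\mu(x)\bigr),
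\]
where
\[
A_n(x):=\sum_{|s|<n}\Bigl(1-\frac{|s|}n\Bigr)t_s\cos sx,\qquad
B_n(x):=\sum_{|s|<n}\Bigl(1-\frac{|s|}n\Bigr)t_s\sin sx .
\]
By \eqref{eq:ab}, $A_n$ and $B_n$ are the componentwise Fej\'er means of $a$ and
$b$. By \eqref{eq:g}, $g=a-b\mu$. Therefore $|g_n-g|\le|A_n-a|+|B_n-b|$, and
$g_n\to g$ in $L^1$.

For $c\in\RR$, the identities \eqref{eq:weights} give
\[
g_n-c=\frac1n\sum_{j=1}^n(\lambda_j-c)\,w_j,\qquad
\lambda_j-c=\int(g-c)\,w_j\,d\nu .
\]
Applying the triangle inequality to each of these, and using \eqref{eq:weights}
again, we get
\[
\int|g_n-c|\,d\nu\le\frac1n\sum_{j=1}^n|\lambda_j-c|\le\int|g-c|\,d\nu .
\]
The left side converges to the right side, so $E_n(F)\to0$ for $F(y)=|y-c|$. By
linearity, the same holds for all translates and dilates of the hat function
\[
\max\{0,1-|y|\}=\tfrac12|y-1|-|y|+\tfrac12|y+1| .
\]
Every continuous function with compact support is a uniform limit of linear
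combinations of these, namely of its piecewise linear interpolants on uniform
grids. Since $|E_n(F)|\le2\sup|F|$ for bounded $F$, the theorem follows. \qed

\end{document}
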